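# Optimal Approximation of LTI Reach Set by Sums of Integrator Reach Sets with Time-Varying Input Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the reach set of a controllable single-input linear time invariant (LTI) system of order $n\ge3$, at a fixed time, can be approximated by a Minkowski sum of $N$ affine images of $n$th order integrator reach sets with time-varying input ranges. Unless the eigenvalues form an arithmetic progression, the least excess mean width of an enclosure is of exact order $N^{-(2n+4)}$. The least Hausdorff error is of exact order $N^{-\beta}$, with $\beta$ given explicitly by the characteristic polynomial. Generically, $\beta=n(n+2)/(n-1)$. The lower bounds allow arbitrary affine maps and input ranges.

## I. Introduction

Reachability algorithms for linear systems commonly build their output as a Minkowski sum of simple sets [3]. Integrator reach sets are attractive summands because their geometry is explicit [2]. Haddad, Khodary and Halder [1] showed that their boundaries remain explicit when the input range varies in time.

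It is further stated in [1, Thm. 1] that a linear image of one such set, obtained through the Brunovsky form, equals the LTI reach set. That argument gives only an inclusion, since it discards the dependence between values of the transformed input at different times. For $\dot z=-z+v$, $|v|\le1$, $z(0)=0$, the transformed input has range $|u(s)|\le2-e^{-s}$. The LTI and integrator reach sets then have radii $1-e^{-t}$ and $2t-1+e^{-t}$.

This leads to the question studied here: *if one integrator reach set is not enough, how many are needed for a given accuracy?*

Set-valued quadrature and Runge–Kutta schemes produce zonotopes and in general have order two [4], [5]. The closest works to ours, by Doitchinov and Veliov [6] and Ferretti [7], reach higher order by matching several moments of the input on each time step. The set of the first $n$ moments is an $n$th order integrator reach set with constant range, and Taylor expansion on $N$ steps gives error $O(N^{-n})$. Optimal rates are known when the summands are segments [8], [9]. We know of no earlier optimal rate for integrator summands.

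#### Specific Contributions

Consider a controllable single-input system of order $n\ge3$ whose eigenvalues are not in arithmetic progression.

- We construct enclosures of Hausdorff order greater than $n+3$, and enclosures of order $2n+4$ in mean width, without raising the order of the integrators (Sec. III).
- We prove that both orders are optimal for every such system, even among sums that do not enclose the reach set (Sec. IV).
- For real eigenvalues, we obtain enclosures with excess volume $O(N^{-(2n+4)})$ (Sec. V).

#### Notations and Preliminaries

Fix $t>0$ and a controllable system $\dot z=Az+bv$ in $\mathbb R^n$, $n\ge3$, with measurable scalar input in a nondegenerate compact interval. After translation and scaling, $z(0)=0$ and $|v|\le1$. With $\gamma(s):=e^{sA}b$, the reach set $\mathcal Z$ at time $t$ has support function
$$H_{\mathcal Z}(y)=\int_0^t|\langle y,\gamma(s)\rangle|\,ds .$$

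Vector components are indexed by $0,\dots,n-1$. Let $\xi(\sigma):=(\sigma^i/i!)_{i=0}^{n-1}$. Up to translation and the order of coordinates, an integrator reach set with time-varying range is a set $\mathcal X(\mu)$ with
$$H_{\mathcal X(\mu)}(y)=\int_0^{t'}\mu(\sigma)|\langle y,\xi(\sigma)\rangle|\,d\sigma .$$
Here $t'>0$, and the continuous function $\mu\ge0$ is the half-width of the range at time-to-go $\sigma$. Let $\mathscr I_N$ consist of all sets
$$\mathcal Y=z+L_1\mathcal X(\mu_1)+\dots+L_N\mathcal X(\mu_N),\qquad z\in\mathbb R^n,\ L_\nu\in\mathbb R^{n\times n}.\tag{1}$$

For $q\in\{1,\infty\}$, let $d_q(\mathcal Y,\mathcal Z)$ be the $L^q$ norm of $H_{\mathcal Y}-H_{\mathcal Z}$ for the uniform probability measure on $\mathbb S^{n-1}$. Thus $d_\infty$ is the Hausdorff distance, and $2d_1$ is the excess mean width when $\mathcal Y\supseteq\mathcal Z$. Positive constants $c,C$ depend only on $A,b,t$ and may change from line to line.

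A change of basis alters $d_q$ by bounded factors, so we use the basis $b,Ab,\dots,A^{n-1}b$. Let $p$ be the characteristic polynomial of $A$. Then $\gamma_i$ is the solution of $p(d/ds)\gamma_i=0$ with
$$\gamma_i(s)=s^i/i!+O(s^n).\tag{2}$$

We use two known facts.

**(F1)** For every even $C^\infty$ function $F$ on $\mathbb S^{n-1}$, there is a continuous $f$ with $F(x)=\int_{\mathbb S^{n-1}}|\langle x,y\rangle|f(y)\,dy$ [12, Sec. 3.5].

**(F2)** In a family of subsets of $\mathbb R$ definable in the real field with restricted analytic functions, each member is a union of at most $M$ intervals and points, where $M$ depends only on the family [13].

## II. Spectrum and Approximation Order

### A. Main Idea

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, with mean $\bar\lambda$. Choose a real or imaginary $\omega$ with $\sum_i(\lambda_i-\bar\lambda)^2=\omega^2n(n^2-1)/3$, and set
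$$p_*(\lambda):=\prod_{i=0}^{n-1}\big(\lambda-\bar\lambda-(2i-n+1)\omega\big).$$
This is the unique polynomial of degree $n$ that has its roots in arithmetic progression and shares its three leading coefficients with $p$. If $p\ne p_*$, define $k\in\{3,\dots,n\}$ and $\theta\ne0$ by
$$p_*(\lambda)-p(\lambda)=\theta\lambda^{n-k}+\text{lower order terms}.$$

**Theorem 1.** *Let $(A,b)$ be controllable, $n\ge3$, and $p\ne p_*$. Put $\beta_1:=2n+4$. Let $\beta_\infty$ be the $(n-k+1)$th smallest, counted with multiplicity, of the numbers*
$$\frac{(j+1)(j+k)}{j},\qquad j=2,\dots,n-1 .$$
*Then, for each $q\in\{1,\infty\}$:*

*(i) For all large $N$, some $\mathcal Y\in\mathscr I_N$ satisfies $\mathcal Y\supseteq\mathcal Z$ and $d_q(\mathcal Y,\mathcal Z)\le CN^{-\beta_q}$.*

*(ii) For all $N\ge1$, every $\mathcal Y\in\mathscr I_N$ satisfies $d_q(\mathcal Y,\mathcal Z)\ge cN^{-\beta_q}$.*

The first values of $\beta_\infty$ are as follows.

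| | $k=3$ | $k=4$ | $k=5$ | $k=6$ |
|---|---|---|---|---|
| $n=3$ | $15/2$ | | | |
| $n=4$ | $8$ | $9$ | | |
| $n=5$ | $35/4$ | $28/3$ | $21/2$ | |
| $n=6$ | $48/5$ | $10$ | $32/3$ | $12$ |

**Example 1.** By Newton's identities, $k=3$ if and only if $\sum_i(\lambda_i-\bar\lambda)^3\ne0$. In this generic case, $\beta_\infty=n(n+2)/(n-1)$. For the eigenvalues $1,\pm\sqrt{-1}$ of [1, Example 2], the optimal errors have orders $N^{-15/2}$ and $N^{-10}$.

**Example 2.** Two undamped oscillators with distinct frequencies have $n=k=4$, unless the frequency ratio is $3$. Their Hausdorff order is $9$, against the generic $8$. At ratio $3$ we have $p=p_*$, and Remark 1 below applies.

A summand of (1) with invertible $L$ is generated by the curve $L\xi$, which is projectively a *rational normal curve*. We compare it with $\gamma$ through the coordinates
$$\Phi(s,a):=\gamma(s)+\sum_{j\in J}a_j\gamma^{(j)}(s),\qquad J:=\{2,\dots,n-1\}.$$
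Fix $q$ and write $\beta=\beta_q$. For $1\le j\le n-1$, set
$$\kappa_j:=\begin{cases}2,&q=1,\\ 1+1/j,&q=\infty,\end{cases}\qquad\delta_j:=\varepsilon^{1/\kappa_j}.\tag{3}$$

The proof has two parts. First, accuracy $\varepsilon$ amounts, up to constants, to covering the length of the tube $|a_j|\le C\delta_j$ by arcs of rational normal curves that stay inside it. Second, the longest such arcs have length of order $\varepsilon^{1/\beta}$.

### B. Contact with Rational Normal Curves

We start with a classical change of variables from the projective theory of linear differential equations [11]. The index $k$ plays the role of the first nonvanishing invariant in that theory. Let
$$m(s):=e^{\bar\lambda s}\cosh^{n-1}(\omega s),\qquad\phi(s):=\tanh(\omega s)/\omega,$$
with $\phi(s)=s$ if $\omega=0$.

**Lemma 1.** *If $p\neq p_*$, there is a unit upper triangular matrix $T$ such that, for all $i$,*
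$$\gamma_i(s)-m(s)\,[T\xi(\phi(s))]_i=\theta\frac{s^{i+k}}{(i+k)!}+O(s^{i+k+1}).$$

*Proof.* Define $\gamma^*$ by (2) with $p_*$ in place of $p$. The functions $m\phi^i/i!=s^i/i!+O(s^{i+1})$, $0\le i<n$, form a basis of the kernel of $p_*(d/ds)$. Hence $\gamma^*=m\,T_*\xi(\phi)$ with $T_*$ unit upper triangular.

The difference $\gamma_i-\gamma_i^*$ has zero initial data, and $p_*(d/ds)$ maps it to $(p_*-p)(d/ds)\gamma_i$. For $i\ge n-k$, the latter function has leading term $\theta s^{i-n+k}/(i-n+k)!$, which gives the stated expansion.

For $i<n-k$, the difference is $O(s^n)$, and hence $O(s^{i+k+1})$. For these $i$, replace $\gamma_i^*$ by $\gamma_i^*-\theta\gamma^*_{i+k}$. This unit upper triangular change turns $T_*$ into the required $T$. ∎

**Remark 1.** If $p=p_*$, then $\gamma=m\,T_*\xi(\phi)$. The substitution $\sigma=\phi(s)$ shows that $\mathcal Z\in\mathscr I_1$ for real $\omega$. For imaginary $\omega\ne0$, cutting $[0,t]$ into pieces shorter than $\pi/(2|\omega|)$ gives $\mathcal Z\in\mathscr I_N$ for a finite $N$. From now on, $p\ne p_*$.

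To magnify an arc of length $h$, put
$$D_h:=\operatorname{diag}(1,h,\dots,h^{n-1}),\qquad\gamma^h(s):=D_h^{-1}\gamma(hs),\qquad T_h:=D_h^{-1}TD_h .$$
The last two extend analytically to $h=0$, with $\gamma^0=\xi$ and $T_0=I$. Define $\Phi^h$ from $\gamma^h$ as $\Phi$ was defined from $\gamma$. Then
$$D_h\Phi^h(s,a)=\Phi\big(hs,(h^ja_j)_{j\in J}\big).\tag{4}$$

For a small matrix $X$, consider the equation
$$(I+X)T_h\,\xi(\sigma)=r\,\Phi^h(s,a)\tag{5}$$
in the unknowns $(r,\sigma,a)$. At $X=0$, $h=0$, it has the solution $(1,s,0)$. Up to column signs, its Jacobian there is the invertible matrix $W(s):=(\xi(s),\xi'(s),\dots,\xi^{(n-1)}(s))$. So for small $(X,h)$ and complex $|s|\le2$, equation (5) has a unique solution within a fixed distance of $(1,s,0)$. This solution is holomorphic, and we write $a(s;X,h)$ for its last part.

Give $h$ *weight* $1$ and the entry $X_{il}$ weight $l-i$. The weight of a monomial is the sum of the weights of its factors. Call a monomial *positive* if all its variables have positive weight.

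**Lemma 2.** *In the Taylor series of $a_j(s;X,h)$ in $(X,h)$, the coefficient of a monomial of weight $w$ is a constant multiple of $s^{j+w}$, and is zero if $j+w<0$. For $w\ge1$, write the sum of the terms with positive monomials of weight $w$ as $a_{j,w}s^{j+w}$. Then*
$$(-1)^jj!\,a_{j,w}=Q_w(j)-\mathbf 1_{w=k}\frac{\theta h^k}{(k-1)!\,(j+k)}+R_{j,w},\tag{6}$$
*where*
$$Q_w(x):=\sum_{i=0}^{n-1-w}\frac{(-1)^iX_{i,i+w}}{(i+w)!}\,x(x-1)\cdots(x-i+1).$$
*Here $R_{j,w}$ is a polynomial of weight $w$ in $h$ and the entries of weights $1,\dots,w-1$. If $w\le k$, each of its monomials contains an entry of $X$.*

*Proof.* Multiplying (5) by $D_\lambda^{-1}$, with $|\lambda|=1$, and using uniqueness gives
$$a_j(s/\lambda;D_\lambda^{-1}XD_\lambda,\lambda h)=\lambda^{-j}a_j(s;X,h).$$
This proves the first assertion. It remains to find the terms linear in $X$ at $h=0$, and the terms $h,\dots,h^k$ at $X=0$.

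Suppose the left side of (5) minus the right side equals $f$ at a point with $a=0$ and $(r,\sigma)=(1,s)+O(|X|+|h|)$. Linearization gives
$$a_j=[W(s)^{-1}f]_j+O\big((|X|+|h|)|f|\big),\qquad[W(s)^{-1}f]_j=\sum_{i=0}^j\frac{(-s)^{j-i}}{(j-i)!}f_i .$$

For $h=0$, take $(r,\sigma)=(1,s)$. Then $f=X\xi(s)$, which produces $Q_w(j)$.

For $X=0$, take $r=1/m(hs)$ and $\sigma=\phi(hs)/h$. Lemma 1 gives $f_i=-\theta h^ks^{i+k}/(i+k)!+O(h^{k+1})$. So no lower power of $h$ occurs, and the coefficient of $h^k$ follows from
$$\sum_{i=0}^j(-1)^i\binom ji\frac{i!}{(i+k)!}=\frac1{(k-1)!}\int_0^1(1-x)^{j+k-1}dx=\frac1{(k-1)!\,(j+k)}.\qquad∎$$

The entries of weight $w$ correspond linearly and bijectively to polynomials $Q_w$ of degree less than $n-w$. They can therefore cancel any $n-w$ of the coefficients $a_{j,w}$. To count the coefficients that matter, let
$$S_w:=\{j\in J:\kappa_j(j+w)\le\beta\},\qquad S_w^\circ:=\{j\in J:\kappa_j(j+w)<\beta\}.$$

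**Lemma 3.** *We have $|S_w^\circ|\le\max(n-w,0)$ for $w\ge k$, and $|S_w|\ge\min(n-2,\,n-w+1)$ for $1\le w\le k$. In particular, $S_3=J$ and $\beta>n+3$.*

*Proof.* For both values of $q$, $\beta$ is the $(n-k+1)$th smallest of the numbers $\kappa_j(j+k)$, $j\in J$. This gives both bounds at $w=k$.

For $w\le n$, the number $\kappa_j(j+w)$ is largest at $j=n-1$. This is clear for $q=1$. For $q=\infty$, it falls short of its value at $n-1$ by $(n-1-j)\big(1-\frac{w}{j(n-1)}\big)\ge0$. Hence $S_w^\circ$ omits $n-1$ for all $w\ge k$. Also, for $w\le k$, the set $S_w$ either omits $n-1$ or equals $J$.

Since $\kappa_{j+1}\le\kappa_j$, if $S_{w+1}$ is nonempty and omits $n-1$, then $S_w$ contains both $S_{w+1}$ and $1+\max S_{w+1}$. The same holds for the sets $S^\circ_w$. Induction upward and downward from $w=k$ proves the two bounds. Finally, $S_3=J$ gives $\beta\ge\kappa_{n-1}(n+2)>n+3$. ∎

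## III. Construction of the Enclosures

The exponent $1+1/j$ in (3) comes from the following variant of a standard sublevel set estimate (cf. [14]).

**Lemma 4.** *Let $P(s)=\langle y,\gamma(s)\rangle$ with $|y|=1$. For $1\le j\le n-1$ and $\delta>0$,*
$$\int_0^t\big(\delta|P^{(j)}|-|P|\big)_+ds\le C\delta^{1+1/j}.$$

*Proof.* A nonzero solution of $p(d/ds)f=0$ has at most $n-1$ zeros in any interval shorter than a constant depending on $p$. So $P^{(j+1)}$ vanishes identically or has at most $C$ zeros in $[0,t]$. For each $\lambda>0$, the set $\{\lambda/2<|P^{(j)}|\le\lambda\}$ is therefore a union of at most $C$ intervals.

On one such interval, the integrand is at most $\delta\lambda$ and vanishes outside $\{|P|\le\delta\lambda\}$. If this subset has measure $\ell>0$, it contains $j+1$ points at mutual distances at least $\ell/(j+1)$. The divided difference of $P$ at these points gives $\lambda/(2\,j!)\le C\delta\lambda\ell^{-j}$. Thus $\ell\le C\delta^{1/j}$. Summing over $\lambda=2^{-i}\max|P^{(j)}|$, $i\ge0$, proves the lemma. ∎

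*Proof of Theorem 1(i).* Let $N':=\lfloor N/(2n-2)\rfloor$, $h:=t/N'$, and $\varepsilon:=h^\beta$.

**Step 1: one arc in the tube.** Set the entries of $X$ of weight less than $k$ to zero. By (6), $a_{j,w}=0$ for $w<k$. For $w=k,\dots,n-1$ in turn, choose $Q_w$ by interpolation so that $a_{j,w}=0$ for all $j\in S_w^\circ$. Lemma 3 permits this, and the entries of weight $w$ can be taken to be constants times $h^w$. For $w\ge n$, the set $S_w^\circ$ is empty.

Every surviving power $h^w$ in $a_j$ now has $j+w\ge\beta/\kappa_j$. Hence $h^ja_j=O(\delta_j)$ uniformly on $[0,1]$. Put $L:=D_h(I+X)T_h$ and undo the magnification by (4). Renaming the functions, we obtain for $s\in[0,h]$
$$L\xi(\sigma(s))=r(s)\zeta(s),\qquad\zeta(s):=\Big(I+\sum_{j\in J}a_j(s)A^j\Big)\gamma(s),\qquad|a_j|\le C\delta_j ,$$
where $r>0$, $\sigma'>0$ and $\sigma(0)=0$.

Consequently, for any matrix $B$ and continuous $g\ge0$, the function
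$$y\mapsto\int_0^hg(s)|\langle y,B\zeta(s)\rangle|\,ds\tag{7}$$
is the support function of $BL\mathcal X(\mu)$, where $\mu(\sigma(s))=g(s)/(r(s)\sigma'(s))$.

**Step 2: surrounding $\gamma$ by $2n-2$ arcs.** By (3), $\delta_i\delta_j\le\varepsilon\le\delta_l$ for all $i,j,l$. The Neumann series and the Cayley–Hamilton theorem give
$$\Big(I+\sum_{j\in J}a_jA^j\Big)^{-1}=\sum_{j=0}^{n-1}\alpha_jA^j,\qquad\alpha_0=1+O(\varepsilon),\quad\alpha_j=O(\delta_j)\ \ (j\ge1).$$
For $\nu=(j,\pm)$ with $1\le j\le n-1$, define
$$B_\nu:=I\pm K\delta_jA^j,\qquad g_\nu(s):=\frac{\alpha_0(s)}{2n-2}\pm\frac{\alpha_j(s)}{2K\delta_j}.$$
For a large constant $K$, all $g_\nu$ are positive. Moreover, $\gamma=\sum_\nu g_\nu B_\nu\zeta$. Let $\mu_\nu$ correspond to $g_\nu$ as in (7), and set
$$\mathcal Y:=\sum_{l=0}^{N'-1}\sum_\nu e^{lhA}B_\nu L\,\mathcal X(\mu_\nu)\in\mathscr I_N .\tag{8}$$

**Step 3: the error.** Expand in the basis $\gamma,\gamma',\dots,\gamma^{(n-1)}$ to write
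$$g_\nu B_\nu\zeta=\hat g_\nu(\gamma+f_\nu),\qquad\hat g_\nu>0,\qquad f_\nu=\sum_{j=1}^{n-1}O(\delta_j)\gamma^{(j)}.$$
Comparing coefficients gives $\sum_\nu\hat g_\nu=1$ and $\sum_\nu\hat g_\nu f_\nu=0$. Multiplication by $e^{lhA}$ extends these relations to $[0,t]$. With $P=\langle y,\gamma\rangle$, we get
$$H_{\mathcal Y}(y)-H_{\mathcal Z}(y)=\int_0^t\Big(\sum_\nu\hat g_\nu|P+\langle y,f_\nu\rangle|-|P|\Big)ds.\tag{9}$$
Where $P\ge0$, the integrand equals twice the $\hat g$-average of the negative parts of $P+\langle y,f_\nu\rangle$. The case $P\le0$ is symmetric. Therefore
$$0\le H_{\mathcal Y}(y)-H_{\mathcal Z}(y)\le2\int_0^t\Big(\max_\nu|\langle y,f_\nu\rangle|-|P|\Big)_+ds.\tag{10}$$
In particular, $\mathcal Y\supseteq\mathcal Z$.

For $q=\infty$, the integrand in (10) is at most $\sum_{j\ge1}(C\delta_j|P^{(j)}|-|P|)_+$. Lemma 4 gives $d_\infty\le C\sum_j\delta_j^{1+1/j}\le C\varepsilon$.

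For $q=1$, average (9) over the sphere. This gives a constant multiple of $\int_0^t(\sum_\nu\hat g_\nu|\gamma+f_\nu|-|\gamma|)\,ds$. The Euclidean norm is smooth near $\gamma([0,t])$, and the first order terms cancel. Hence $d_1\le C\sup_{\nu,s}|f_\nu|^2\le C\varepsilon$. ∎

**Remark 2.** The sum (8) uses only $2n-2$ distinct integrator reach sets. For $n=3$, Step 1 gives $a_2=O(h^5)$, the known accuracy of conic interpolation [10]. The cancellation arranged in Step 2 raises this order to $15/2$ in Hausdorff distance and to $10$ in mean width.

## IV. Optimality

The summands of a general $\mathcal Y$ may overlap and need not come from a time grid. We show that one of them must nevertheless follow $\gamma$ along an arc of length $c/N$. Inverting the transform in (F1) to obtain lower bounds is an idea from zonotope approximation [8]. Here it is applied to test functions adapted to the tube.

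**Lemma 5.** *There are $c_1,C>0$ with the following property for all large $N$. Let $h=c_1/N$ and $0<\varepsilon\le h^{n+2}$. If some $\mathcal Y\in\mathscr I_N$ has $d_q(\mathcal Y,\mathcal Z)\le\varepsilon$, then there is a matrix $L$ such that, for every $s\in[0,h]$,*
$$L\xi(\sigma)=r\Phi(s,a)\quad\text{for some }\sigma\in\mathbb R,\ r\ne0,\ |a_j|\le C\delta_j\ (j\in J).\tag{11}$$

*Proof.* Dropping $z$ in (1) replaces $H_{\mathcal Y}-H_{\mathcal Z}$ by its even part, so we may take $z=0$. For a continuous $F$ with $F(rx)=|r|F(x)$, define
$$\langle F\rangle_{\mathcal Y}:=\sum_\nu\int F(L_\nu\xi(\sigma))\mu_\nu(\sigma)\,d\sigma,\qquad\langle F\rangle_{\mathcal Z}:=\int_0^tF(\gamma(s))\,ds.$$
Suppose $F$ is smooth away from $0$ and $B$ is invertible. By (F1),
$$\langle F\circ B\rangle_{\mathcal Y}-\langle F\circ B\rangle_{\mathcal Z}=\int_{\mathbb S^{n-1}}(H_{\mathcal Y}-H_{\mathcal Z})(B^\top y)f(y)\,dy.$$
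It follows that
$$|\langle F\circ B\rangle_{\mathcal Y}-\langle F\circ B\rangle_{\mathcal Z}|\le C_F\min\Big(\|B\|\,d_\infty,\ \frac{\|B\|^{n+1}}{|\det B|}\,d_1\Big).\tag{12}$$
For the second bound, use homogeneity to integrate over the unit ball, and change variables. Note that $d_1\le\varepsilon$ for either value of $q$.

**Step 1: a coarse tube.** For small $\eta$, the map $\Phi$ is a chart of projective space on $U:=\{|s-t/2|<\eta,\ |a|<\eta\}$. Wherever $L_\nu\xi(\sigma)=r\Phi(s,a)$ with $r\neq0$ and $(s,a)\in U$, push the measure $|r|\mu_\nu(\sigma)d\sigma$ forward to $U$. Let $\rho_{\mathcal Y}$ be the sum of these measures over $\nu$, and define $\rho_{\mathcal Z}$ similarly.

If $\gamma(s')$ and $\gamma(s'')$ are parallel, then $e^{(s'-s'')A}$ is scalar, because $b$ is a cyclic vector. Thus each of the finitely many passages of $\gamma|_{[0,t]}$ through the direction of $\gamma(t/2)$ follows the same projective arc. For small $\eta$, the measure $\rho_{\mathcal Z}$ is therefore carried by $\{a=0\}$, with density between $1$ and $C$.

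Let $\Lambda:=\{|s-t/2|\le\eta/2\}$. Fix a smooth $0\le\chi\le1$, compactly supported in $U\cap\{s\in\Lambda\}$, with $\chi(t/2,0)=1$. Apply (12), with $B=I$, to the functions whose values at $r\Phi(s,a)$ are $|r|\chi$ and $|r|\chi|a|^2$, extended by zero. For a constant $c_0>0$, this gives
$$\int\chi\,d\rho_{\mathcal Y}\ge3c_0,\qquad\int\chi|a|^2\,d\rho_{\mathcal Y}\le C\varepsilon .$$
By Markov's inequality, the set $\mathcal G:=\{s\in\Lambda,\ |a|\le C\varepsilon^{1/2}\}$ has $\rho_{\mathcal Y}(\mathcal G)\ge2c_0$ for a suitable $C$.

**Step 2: local test functions.** Fix a smooth even $0\le\psi\le1$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. For $\bar s\in\Lambda$, consider
$$z\mapsto|x_0|\prod_{i=1}^{n-1}\psi\Big(\frac{x_i}{\ell_ix_0}\Big),\qquad x:=e^{-\bar sA}z,\quad0<\ell_i\le\ell_* ,$$
with value zero when $x_0=0$. Choose the constant $\ell_*<1$ so that these functions are supported in the cone over $U$. Each is $F\circ B$ for one fixed $F$, smooth away from $0$, with $\|B\|\le C/\min_i\ell_i$ and $|\det B|\ge c$.

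Let $F_{\bar s,\ell}$ be the function with $\ell_1=\ell$ and all other $\ell_i=\ell_*$. For $j\in J$, obtain $F^j_{\bar s,\ell}$ from it by changing $\ell_j$ to $(4\ell)^j$. For small $\ell$, we have $0\le F^j_{\bar s,\ell}\le F_{\bar s,\ell}$.

At $z=\Phi(s,a)$, with $\tau:=s-\bar s$,
$$x_i=\gamma_i(\tau)+\sum_{l\in J}a_l\gamma_i^{(l)}(\tau).\tag{13}$$
If $a=0$ and $\eta$ is small, (2) gives $|x_1/x_0|\ge|\tau|/2$ and $|x_j/x_0|\le|\tau|^j$. So on $\{a=0\}$ the two test functions coincide, and they vanish unless $|\tau|\le4\ell$. Hence
$$\langle F_{\bar s,\ell}\rangle_{\mathcal Z}=\langle F^j_{\bar s,\ell}\rangle_{\mathcal Z}\le C\ell.\tag{14}$$
If both $\ell$ and $\varepsilon^{1/2}/\ell$ are small, (13) also gives
$$F_{\bar s,\ell}\circ\Phi=|x_0|\in[1/2,2]\quad\text{on }\mathcal G\cap\{|\tau|\le\ell/4\}.\tag{15}$$
Take $\ell=4h$ and use (14), (15) and the second bound in (12). We obtain
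$$\rho_{\mathcal Y}(\mathcal G\cap\{|s-\bar s|\le h\})\le C(h+\varepsilon h^{-n-1})\le C_2h,\tag{16}$$
where $C_2$ does not depend on $c_1$.

**Step 3: the fine tube.** We find $\mathcal G'\subseteq\mathcal G$ with $\rho_{\mathcal Y}(\mathcal G')\ge c_0$ on which $|a_j|\le C\delta_j$ for all $j\in J$. For $q=1$, take $\mathcal G'=\mathcal G$.

Let $q=\infty$. For each $j\in J$, take $\ell=K\varepsilon^{1/(j+1)}$, and let $\bar s$ run over an $(\ell/4)$-net of $\Lambda$ with at most $C/\ell$ points. By (14) and the first bound in (12),
$$\langle F_{\bar s,\ell}-F^j_{\bar s,\ell}\rangle_{\mathcal Y}\le C\varepsilon\ell^{-j}.$$
This test function is nonnegative. By (15), it is at least $1/2$ at the points of $\mathcal G$ with $|\tau|\le\ell/4$ and $|x_j|\ge4(4\ell)^j$. Remove these points for all $\bar s$ and $j$. Their total mass is at most $C\sum_jK^{-j-1}$, which is below $c_0$ for a large fixed $K$. Let $\mathcal G'$ be the remaining set.

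For each point of $\mathcal G'$ and each $j$, some $\bar s$ gives $|\tau|\le C\varepsilon^{1/(j+1)}$ and $|x_j|\le C\delta_j$. By (2) and (13),
$$|a_j|\le C\delta_j+C\sum_{2\le l<j}|a_l|\,\varepsilon^{(j-l)/(j+1)}+C\sum_{l>j}|a_l|.$$
Now $\delta_l\,\varepsilon^{(j-l)/(j+1)}=o(\delta_j)$ for $2\le l<j$, and $\delta_l=o(\delta_j)$ for $l>j$. Thus
$$\max_j|a_j|/\delta_j\le C+o(1)\max_j|a_j|/\delta_j,$$
which gives the required bound.

**Step 4: a long arc.** Let $\Theta_\nu$ be the set of $s\in\Lambda$ for which (11) holds with $L=L_\nu$. These sets belong to one definable family, with the entries of $L$ and the numbers $C\delta_j$ as parameters. By (F2), each is a union of at most $M$ intervals and points.

Up to a $\rho_{\mathcal Y}$-null set, $\mathcal G'$ lies over $\bigcup_\nu\Theta_\nu$. If all the intervals had length at most $2h$, then (16) would give $c_0\le NMC_2h$. This fails for $c_1:=c_0/(2MC_2)$. So some $\Theta_\nu$ contains an interval $[\bar s,\bar s+h]$, and we take $L:=e^{-\bar sA}L_\nu$. ∎

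The next lemma shows that the arc constructed in Sec. III cannot be improved in order.

**Lemma 6.** *There is no sequence of triples $(h,\varepsilon,L)$, with $h\downarrow0$ and $\varepsilon=o(h^\beta)$, for which (11) holds on $[0,h]$ with a fixed $C$.*

*Proof.* Suppose there is one. Replace $L$ by $D_h^{-1}L$. By (4), for each $s\in[0,1]$ the projective curve $L\xi$ passes through a point $\Phi^h(s,\hat a(s))$, where
$$\sup_{[0,1]}|\hat a_j|=o(h^{\beta/\kappa_j-j})=o(h^w)\quad\text{whenever }j\in S_w.\tag{17}$$
Since $S_3=J$, these points converge uniformly to $\xi(s)$. In particular, $L$ is eventually invertible.

**Step 1: normalization.** Fix distinct $s_1,\dots,s_{n+2}\in[0,1]$, and let $\sigma_i$ be the parameters of the corresponding points on $L\xi$. Möbius changes of $\sigma$ act on the projective curve $\xi$ by linear maps, which can be absorbed in $L$. So we may assume $\sigma_i=s_i$ for $i\le3$.

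Choose any four of the $n+2$ points. Write $[ij]$ for the determinant formed by two of them and the $n-2$ unchosen points. By Vandermonde's formula, a quotient of the form $[12][34]/([13][24])$ is the cross ratio of the four parameters. As the points converge, it follows that $\sigma_i\to s_i$ for all $i$. A projective map depends continuously on $n+1$ points in general position and their images. Hence $L\to I$ after multiplication by scalars.

Define the unit upper triangular matrix $\Gamma_\alpha$ by
$$\Gamma_\alpha\xi(\sigma)=(1+\alpha\sigma)^{n-1}\xi\big(\sigma/(1+\alpha\sigma)\big).$$
Its $(0,1)$ entry is $(n-1)\alpha$. We can thus choose $\alpha\to0$ so that $I+X:=L\Gamma_\alpha T_h^{-1}$ satisfies
$$X\to0,\qquad X_{01}=0.$$
The projective curves $(I+X)T_h\xi$ and $L\xi$ coincide. Since $\xi$ embeds the projective line, the solutions of (5) with $a=\hat a(s)$ converge uniformly to $(1,s,0)$. Uniqueness gives $\hat a(s)=a(s;X,h)$.

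**Step 2: extracting coefficients.** Write $\hat w:=\min(w,k)$. Let $\Delta$ be the least number such that
$$h\le\Delta,\qquad|X_{i,i+w}|\le\Delta^{\hat w}\quad\text{for all }i\text{ and all }w\ge1.$$
Then $0<\Delta\to0$. Every positive monomial of weight at least $w$ is $O(\Delta^{\hat w})$.

Expand $a_j$ to degree $k$ in the variables of positive weight, keeping the other entries of $X$ as parameters. The remainder is $O(\Delta^{k+1})$ on $[0,1]$. By Lemma 2, the coefficient of a monomial of weight $w'$ in this expansion is a polynomial in $s$ of degree at most $j+w'$. As the parameters tend to zero, it converges to the multiple of $s^{j+w'}$ described in that lemma.

The expansion is therefore a polynomial in $s$ of bounded degree. For $w\ge1$, its coefficient of $s^{j+w}$ is $a_{j,w}+o(\Delta^{\hat w})$. The coefficients of such a polynomial are bounded by a constant times its supremum on $[0,1]$. So (17) gives
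$$a_{j,w}=o(\Delta^{\hat w})\qquad\text{for }j\in S_{\hat w},\ 1\le w\le n.\tag{18}$$

**Step 3: induction on the weight.** We show for $w=1,\dots,n$ that the entries of weight $w$ are $o(\Delta^{\hat w})$. Suppose this holds for all smaller positive weights. Each monomial of $R_{j,w}$ either contains one of those entries, or is $h^w$ with $w>k$. Hence $R_{j,w}=o(\Delta^{\hat w})$.

If $w\ne k$, then (6), (18) and Lemma 3 show that $Q_w$ is $o(\Delta^{\hat w})$ at $n-w$ or more fixed integers. For $w=1$, this count includes $Q_1(0)=X_{01}=0$. Since $\deg Q_w<n-w$, the assertion follows.

If $w=k$, consider the polynomial
$$(x+k)Q_k(x)-\frac{\theta h^k}{(k-1)!}.$$
It has degree at most $n-k$, and it is $o(\Delta^k)$ on $S_k$, which has at least $n-k+1$ points. So all its coefficients are $o(\Delta^k)$. Evaluating at $x=-k$ and using $\theta\ne0$ gives $h=o(\Delta)$. The coefficients of $Q_k$ are then $o(\Delta^k)$ as well.

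We have shown that $h=o(\Delta)$ and $X_{i,i+w}=o(\Delta^{\hat w})$ for all $w\ge1$. This contradicts the minimality of $\Delta$. ∎

*Proof of Theorem 1(ii).* Let $E_N:=\inf_{\mathcal Y\in\mathscr I_N}d_q(\mathcal Y,\mathcal Z)$. Suppose $\liminf N^\beta E_N=0$. Along a subsequence, there are then sets with error at most some positive $\varepsilon=o(N^{-\beta})$. Since $\beta>n+2$, Lemma 5 applies and produces a sequence excluded by Lemma 6. Thus $E_N\ge cN^{-\beta}$ for large $N$. As $E_N$ is nonincreasing, decreasing $c$ gives the bound for all $N$. ∎

## V. Volume

Volume is the measure of conservatism used in [1], [2]. For real spectra, the bound in mean width carries over to it.

**Corollary 2.** *Under the assumptions of Theorem 1, suppose also that $A$ has real eigenvalues. Then the enclosures (8) for $q=1$ satisfy*
$$\operatorname{vol}_n(\mathcal Y)-\operatorname{vol}_n(\mathcal Z)\le CN^{-(2n+4)}.$$

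*Proof.* On the chamber $\mathcal W_t:=\{0\le\sigma_1\le\dots\le\sigma_{n-1}\le t\}$, define
$$\langle y_\sigma,x\rangle:=\det(x,\gamma(\sigma_1),\dots,\gamma(\sigma_{n-1})),\qquad V(\sigma):=\prod_{i<j}(\sigma_j-\sigma_i),\qquad\pi_\sigma(s):=\prod_i(s-\sigma_i).$$
By the mixed volume formula for zonoids [12, Sec. 5.3], the mixed volume $V_1$ of $\mathcal Z,\dots,\mathcal Z,\mathcal Y$ satisfies
$$V_1-\operatorname{vol}_n(\mathcal Z)=\frac{2^n}{n}\int_{\mathcal W_t}(H_{\mathcal Y}-H_{\mathcal Z})(y_\sigma)\,d\sigma .$$

Divided differences give $|y_\sigma|\le CV(\sigma)$. For real eigenvalues, no nonzero solution of $p(d/ds)f=0$ has $n$ real zeros counted with multiplicity. The quotient $\langle y_\sigma,\gamma(s)\rangle/(V(\sigma)\pi_\sigma(s))$ therefore extends to a continuous function without zeros. By compactness, $|\langle y_\sigma,\gamma(s)\rangle|\ge cV(\sigma)|\pi_\sigma(s)|$. Now (10) yields
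$$V_1-\operatorname{vol}_n(\mathcal Z)\le C\int_0^t\!\int_{\mathcal W_t}\big(C\varepsilon^{1/2}-|\pi_\sigma(s)|\big)_+V(\sigma)\,d\sigma\,ds .$$

The map from $\sigma$ to the non-leading coefficients of $\pi_\sigma$ is injective, with bounded image and absolute Jacobian $V(\sigma)$. Integrating first in the constant coefficient bounds the right side by $C\varepsilon$. Minkowski's inequality $V_1^n\ge\operatorname{vol}_n(\mathcal Z)^{n-1}\operatorname{vol}_n(\mathcal Y)$ [12, Sec. 7.2] completes the proof. ∎

## VI. Concluding Remarks

For a controllable single-input system of order $n\ge3$ at a fixed time, finitely many integrator reach sets give the reach set exactly when the eigenvalues form an arithmetic progression. In every other case, accuracy $\varepsilon$ in $d_q$ takes $\Theta(\varepsilon^{-1/\beta_q})$ of them. This counts summands and does not measure the cost of computing their input ranges.

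The Hausdorff upper bound also holds for several inputs constrained to a box. Indeed, each input contributes a linear image of the reach set of a controllable pair with characteristic polynomial $p$. We have not proved matching lower bounds for several inputs or for the excess volume, and we have not tracked the dependence of the constants on $n$ and $t$.

## References

[1] S. Haddad, P. Khodary, and A. Halder, "Exact computation of LTI reach set from integrator reach set with bounded input," arXiv:2309.08222, 2023.

[2] S. Haddad and A. Halder, "The curious case of integrator reach sets, Part I: Basic theory," *IEEE Trans. Autom. Control*, 2023. arXiv:2102.11423.

[3] M. Althoff, G. Frehse, and A. Girard, "Set propagation techniques for reachability analysis," *Annu. Rev. Control Robot. Auton. Syst.*, vol. 4, 2021.

[4] V. M. Veliov, "Second-order discrete approximation to linear differential inclusions," *SIAM J. Numer. Anal.*, vol. 29, 1992.

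[5] R. Baier and F. Lempio, "Computing Aumann's integral," in *Modeling Techniques for Uncertain Systems*. Birkhäuser, 1994.

[6] B. D. Doitchinov and V. M. Veliov, "Parametrizations of integrals of set-valued mappings and applications," *J. Math. Anal. Appl.*, vol. 179, 1993.

[7] R. Ferretti, "High-order approximations of linear control systems via Runge-Kutta schemes," *Computing*, vol. 58, 1997.

[8] J. Bourgain, J. Lindenstrauss, and V. Milman, "Approximation of zonoids by zonotopes," *Acta Math.*, vol. 162, 1989.

[9] J. W. Siegel, "Optimal approximation of zonoids and uniform approximation by shallow neural networks," arXiv:2307.15285, 2023.

[10] R. Schaback, "Planar curve interpolation by piecewise conics of arbitrary type," *Constr. Approx.*, vol. 9, 1993.

[11] E. J. Wilczynski, *Projective Differential Geometry of Curves and Ruled Surfaces*. Teubner, 1906.

[12] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

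[13] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, vol. 84, 1996.

[14] A. Carbery, M. Christ, and J. Wright, "Multidimensional van der Corput and sublevel set estimates," *J. Amer. Math. Soc.*, vol. 12, 1999.
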